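# The learning transition of Restricted Boltzmann Machines at extensive load: each known pattern replaces one example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a teacher Restricted Boltzmann Machine with $N$ Boolean visible units, $\alpha N$ weak random patterns, and hidden and weight priors anywhere between Boolean and Gaussian. For few patterns, Barra, Genovese, Sollich and Tantari predicted that learning begins at $\alpha_{SG}N$ examples, where $\alpha_{SG}$ is the load at the spin glass transition. We prove that for every $\alpha<\alpha_{SG}$, a Bayes-optimal student who is given all but a fixed number of the patterns begins to learn the others at exactly $(\alpha_{SG}-\alpha)N$ examples. The low-load threshold can thus be beaten by an arbitrarily large factor. No student can learn a pattern from fewer examples, however many of the other patterns it is given. More generally, for background distributions with Gaussian overlaps and a mild spectral bound, the threshold is inversely proportional to the spin glass susceptibility. All results are information-theoretic.

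---

Generative networks are often extended rather than trained afresh. Part of the representation is already available, and new data serve to find the missing features. How much data is the available part worth? One might expect it to be worth nothing when the features are independent of one another. We show that in a standard model of unsupervised learning it has an exact, positive value.

A Restricted Boltzmann Machine (RBM) couples visible units $\sigma\in\{\pm1\}^N$ to $P$ hidden units through patterns $\xi^1,\dots,\xi^P\in\mathbb R^N$. Integrating out the hidden layer gives the Generalized Hopfield Model (GHM)

$$
P(\sigma\mid\xi)\propto\prod_{\mu=1}^P\exp u\big(\sqrt{\beta/N}\,\xi^\mu\cdot\sigma\big),\qquad u(x)=\log\mathbb E\,e^{xh}. \tag{1}
$$

We use the priors of Barra, Genovese, Sollich and Tantari [1,2]. Let $P_\Omega$ be the law of $\pm\sqrt{1-\Omega}+\sqrt\Omega\,g$, where the sign is fair and $g$ is an independent standard Gaussian. The hidden prior is $P_{\Omega_h}$, so

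$$u(x)=\Omega_hx^2/2+\log\cosh\big(\sqrt{1-\Omega_h}\,x\big).$$

The pattern entries are independent with law $P_{\Omega_\xi}$. For weak patterns, meaning $\beta\Omega_h<1$, the paramagnetic–spin glass line of [1] lies at the load $P/N=\alpha_{SG}$, where

$$
\alpha_{SG}=\lambda^{-2},\qquad \lambda=\frac{\beta(1-\beta\Omega_h^2)}{(1-\beta\Omega_h)^2}. \tag{2}
$$

Ref. [1] also considered a student who receives $M=\gamma N$ samples of (1). It argued that learning starts at $\gamma=\alpha_{SG}$ when $P\ll N$, and asked what happens when $P$ grows with $N$. Cavity and replica calculations have treated one [3], two [4] and any finite number [5] of hidden units. Rigorous counterparts concern finitely many directions planted in independent noise [6,7]. The closest to our setting is the work of Zhang and Mondelli [8] on a rank-one signal in Gaussian noise of known covariance, where the threshold also involves second moments of spectra. For extensively many unknown factors, a phase diagram has been proposed for the related matrix factorization problem [9].

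On the equilibrium side, the high-temperature phase is studied rigorously in [10] and, for the hidden priors above, in [11]. Formulas for the Hopfield free energy are now available as well [12]. We know of no exact learning threshold for data generated by (1) at positive load.

Here we determine how far the threshold of [1] can be lowered when the teacher has an extensive load in the paramagnetic phase. The student knows the parameters of the model, $M$ independent samples of (1), and the patterns $\xi^{K+1},\dots,\xi^P$. It has to learn $\xi^1,\dots,\xi^K$, where $1\le K\le P$.

**Theorem 1.** *Fix $\Omega_h,\Omega_\xi\in[0,1]$ and $\beta>0$ with $\beta\Omega_h<1$. Let $P/N\to\alpha\in[0,\alpha_{SG})$ and $M/N\to\gamma<\infty$.*

*(a) Suppose $\alpha+\gamma\le\alpha_{SG}$. For any $K$, possibly depending on $N$, and any list $\mathcal V$ of at most $e^{o(N)}$ unit vectors produced by the student,*

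$$\frac1N\,\mathbb E\max_{v\in\mathcal V}(v\cdot\xi^1)^2\to0 .$$

*(b) Suppose $\alpha+\gamma>\alpha_{SG}$ and $K$ is fixed. If $\hat\xi$ is drawn from the student's posterior, then*

$$\liminf_{N\to\infty}\mathbb E\,(\hat\xi^1\cdot\xi^1/N)^2>0 .$$

For fixed $K$ the transition is therefore at

$$
\gamma_c=\alpha_{SG}-\alpha . \tag{3}
$$

For the standard Hopfield model this reads $\gamma_c=(\beta^{-1}-1)^2-\alpha$. Each known pattern replaces one example, although it is independent of the patterns to be learned. At $\alpha=0$ we recover the threshold of [1] for any fixed number of patterns. With $K=P$, part (a) is a lower bound for the original problem of [1] at extensive load.

The mechanism is as follows. The known patterns give the data a covariance matrix $\Sigma$, and the data compare two candidate patterns through $x^\top\Sigma x'/N$. For a random candidate this quantity has variance $\chi/N$, where $\chi=\lim\operatorname{tr}\Sigma^2/N$ is the spin glass susceptibility. The search thus takes place in an effective dimension $N/\chi$. To prove this we first compute $\chi$ for the direct model, and then treat the teacher–student problem.

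Throughout, $C,c>0$ denote constants independent of $N$. Let $\tau=\sqrt\beta\,h$, where $h$ has law proportional to $e^{\beta h^2/2}P_{\Omega_h}(dh)$. Completing the square shows that $\tau$ is a symmetric mixture of two Gaussians of equal, possibly zero, variance, and that $\mathbb E\tau^2=\lambda$. Up to a constant, each factor of (1) equals $f(\xi^\mu\cdot\sigma/\sqrt N)$, where

$$f(y)=\mathbb E\,e^{\tau y-\tau^2/2}$$

is the density of $\tau+g$ relative to $g$. The function $f$ is even and log-convex. The formula for $u$ gives, for some $b<1$,

$$
0<f(0)\le f(y)\le Ce^{by^2/2},\qquad |f'(y)/f(y)|\le\beta|y|. \tag{4}
$$

We write $\hat f=\min(f,A)$, with $A$ a large constant chosen in each application. A pattern satisfies $\mathbb Ee^{t\cdot\xi}\le e^{|t|^2/2}$, and so does a uniform spin configuration. For either, Gaussian linearization gives

$$
\mathbb E\,e^{\xi^\top H\xi/2}\le\det(I-H)^{-1/2}\qquad(0\preceq H\prec I). \tag{5}
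$$

The direct and the inverse problem share one first moment estimate. For $r\in\mathbb R^n$ with $|r|\le1$, let $\nu_r$ be the law of $(Y,Y')$, where $Y_1,\dots,Y_n$ are independent copies of $\tau+g$ and

$$Y'=r\cdot Y+\sqrt{1-|r|^2}\,g'$$

for a fresh standard Gaussian $g'$. Equivalently, take the centred Gaussian law with $\operatorname{Cov}Y=I$, $\operatorname{Var}Y'=1$ and $\operatorname{Cov}(Y,Y')=r$, and reweight it by $\prod_af(Y_a)$. Put

$$f_r(y)=\mathbb E[f(Y')\mid Y=y]=\mathbb E\,e^{\tau\,r\cdot y-\tau^2|r|^2/2},\qquad J(r)=\mathbb E\log f_r(Y).$$

Then $f_r\ge f(0)$, and $J$ is even and continuous with $J(0)=0$.

**Lemma 2.** *For $r\ne0$ we have $J(r)<\lambda^2|r|^2/2$.*

*Proof.* Reweight the law of $\tau$ by $e^{-t\tau^2/2}$, and let $v(t)$ be the resulting second moment. Then $v(0)=\lambda$ and $v'(t)=-\frac12\operatorname{Var}_t(\tau^2)\le0$. The reweighted law is again a symmetric mixture of two Gaussians, so its cumulant generating function at $s$ is at most $v(t)s^2/2$. With $t=|r|^2$,

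$$\log f_r(y)\le-\frac12\int_0^tv+\frac{v(t)}2(r\cdot y)^2\le\frac{v(t)}2\big((r\cdot y)^2-t\big).$$

Since $\mathbb E(r\cdot Y)^2=(1+\lambda)t$, we get $J(r)\le v(t)\lambda t/2$. If $\Omega_h>0$, then $v(t)<\lambda$. If $\Omega_h=0$, strictness follows from $\log\cosh s<s^2/2$ for $s\neq0$. ∎

The next lemma conditions on the typical behaviour of the planted fields, in the spirit of the noise conditioning of [13]. Distances between laws are Lévy–Prokhorov distances.

**Lemma 3.** *Given $n,A,B$ and $\eta>0$, there are $\delta,c>0$ such that the following holds for large $N$. Let $\omega_1,\dots,\omega_m$ be independent copies of a random variable $\omega$, with $m\le BN$. Let $Y(\omega)\in\mathbb R^n$ satisfy $\mathbb Ee^{|Y|^2/B}\le B$. There is an event $\mathcal E$ of probability at least $1-e^{-cN}$ such that*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j\le m}\hat f(Y'(\omega_j))\Big]\le e^{mJ(r)+\eta N}$$

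*for every $r$ and every function $Y'(\omega)$ for which the law of $(Y,Y')$ is within $\delta$ of $\nu_r$.*

*Proof.* We may assume that some such $Y'$ exists. Let $\eta'=\eta/(5B)$. The function $\hat f(y')/f_\rho(y)$ is bounded and continuous. Its $\nu_r$-mean is continuous in $(r,\rho)$ and is at most $1$ when $\rho=r$. Hence there is a finite set $\mathcal N$ such that each $r$ has a $\rho\in\mathcal N$ with

$$\nu_r(\hat f/f_\rho)\le1+\eta',\qquad J(\rho)\le J(r)+\eta'.$$

The family $(\nu_r)$ is compact, and $|\log f_\rho(y)|\le C(1+|y|^2)$. For small $\delta$ the hypotheses therefore give

$$\mathbb E[\hat f(Y')/f_\rho(Y)]\le1+2\eta'$$

for this $\rho$, and $\mathbb E\log f_\rho(Y)\le J(\rho)+\eta'$ for all $\rho\in\mathcal N$.

Let $\mathcal E$ be the event that

$$\sum_j\log f_\rho(Y(\omega_j))\le m(J(\rho)+\eta')+\eta'BN\qquad\text{for all }\rho\in\mathcal N.$$

Bernstein's inequality gives the required probability. Writing $\hat f=f_\rho\cdot(\hat f/f_\rho)$ and using independence, we bound the expectation by $\exp\{m(J(r)+4\eta')+\eta'BN\}$. ∎

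We can now describe the paramagnetic phase. For a probability measure $G$ on $\{\pm1\}^N$, let $\langle\cdot\rangle$ denote the average over independent replicas $\sigma^a\sim G$, and set

$$z_{ab}=\sigma^a\cdot\sigma^b/\sqrt N,\qquad \Sigma=\langle\sigma\sigma^\top\rangle .$$

Gaussian overlaps at high temperature are classical for the Sherrington–Kirkpatrick model [14]. We need them for the GHM up to the line (2), together with a bound on the spectrum of $\Sigma$.

**Proposition 4.** *Let $G$ be the measure (1), with $\beta\Omega_h<1$ and $P/N\to\alpha<\alpha_{SG}$. Put $\chi=(1-\alpha\lambda^2)^{-1}$. For every $k$, $\langle z_{12}^k\rangle\to\mathbb E(\sqrt\chi\,g)^k$ in probability. Moreover, $\operatorname{tr}\Sigma^3/N$ is tight.*

*Proof.* Let $W(\sigma)=\prod_\mu f(\xi^\mu\cdot\sigma/\sqrt N)$ and $Z=\mathbb E_\sigma W$, where $\mathbb E_\sigma$ is the uniform average. Define $\hat W$ and $\hat Z$ in the same way from $\hat f$. Put $\theta_N=\lambda^2P/N\to\theta<1$, and fix $\theta<\theta'<\theta''<1$.

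For a tuple $\vec\sigma$ of $n\le4$ configurations, write

$$R_{ab}=z_{ab}/\sqrt N,\qquad R_*=\max_{a<b}|R_{ab}|,\qquad |z|^2=\sum_{a<b}z_{ab}^2,$$

with $R_*=0$ if $n=1$. Let $S_n$ be the set of tuples with all $|z_{ab}|\le\log N$, $a<b$. Call a quantity negligible if it is $O(N^{-k})$ for every $k$.

*Step 1: small overlaps.* Let $\Lambda$ be the cumulant generating function of a pattern entry. Then $\mathbb E\prod_aW(\sigma^a)=\kappa^P$, where $\kappa=\mathbb Ee^T$ and

$$T=\sum_i\Lambda\Big(\frac1{\sqrt N}\sum_a\tau_a\sigma_i^a\Big)-\frac{|\tau|^2}2,$$

with $\tau_1,\dots,\tau_n$ independent copies of $\tau$. We have $T\le T_0:=\sum_{a<b}R_{ab}\tau_a\tau_b$, and

$$T=T_0-\frac{(1-\Omega_\xi)^2}{12N^2}\sum_i\Big(\sum_a\tau_a\sigma^a_i\Big)^4+O(|\tau|^6/N^2).$$

By symmetry of the $\tau_a$, the middle term has mean $-d_n/N$, with $d_n$ independent of $\vec\sigma$ and $N$.

Suppose $R_*\le\varepsilon_0$, with $\varepsilon_0$ a small constant. Use $e^T=1+T+T^2/2+O(|T|^3e^{|T_0|})$ and the Gaussian tails of $\tau$. This gives

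$$\kappa=1+\frac{\lambda^2}2\sum_{a<b}R_{ab}^2-\frac{d_n}N+O(R_*^3+N^{-3/2}),$$

and hence

$$
\kappa^P=\exp\Big(\frac{\theta_N}2|z|^2-\frac{d_nP}N+O\Big(\frac{1+|z|^3}{\sqrt N}\Big)\Big). \tag{6}
$$

After decreasing $\varepsilon_0$, we have

$$
\kappa^P\le Ce^{\theta'|z|^2/2}\ \text{ on }\{R_*\le\varepsilon_0\},\qquad \mathbb E_{\vec\sigma}\big[\mathbf 1_{R_*\le\varepsilon_0}e^{\theta''|z|^2/2}\big]\le C. \tag{7}
$$

For the second bound, integrate out $\sigma^n,\sigma^{n-1},\dots$ in turn using (5). The matrix $\sum_{a<n}\sigma^a\sigma^{a\top}/N$ has rank at most $3$ and norm at most $1+2\varepsilon_0$.

By (7), the set $\{R_*\le\varepsilon_0\}\setminus S_n$ contributes negligibly to $\mathbb E_{\vec\sigma}\kappa^P$.

*Step 2: large overlaps.* Let $\mathbb Q_{\vec\sigma}$ be the law of the patterns reweighted by $\prod_aW(\sigma^a)/\kappa^P$. The patterns remain i.i.d. under this law.

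Take $\vec\sigma\in S_n$ and any $\sigma'$. For one pattern $\xi$, put $Y_a=\xi\cdot\sigma^a/\sqrt N$ and $Y'=\xi\cdot\sigma'/\sqrt N$. Let $r$ be the vector $(\sigma^a\cdot\sigma'/N)_a$, whose norm is at most $1+o(1)$, projected onto the unit ball. By (4) and (5), the weight $\prod_af(Y_a)$ is uniformly integrable, and $\mathbb E_{\mathbb Q}e^{c|Y|^2}\le C$. The central limit theorem then shows that the $\mathbb Q_{\vec\sigma}$-law of $(Y,Y')$ is within $o(1)$ of $\nu_r$, uniformly in $\vec\sigma$ and $\sigma'$.

For any fixed $\eta$ and $A$, Lemmas 2 and 3 give events $\mathcal E_{\vec\sigma}$, failing with exponentially small $\mathbb Q_{\vec\sigma}$-probability, such that

$$
\mathbb E_{\mathbb Q_{\vec\sigma}}\big[\mathbf 1_{\mathcal E_{\vec\sigma}}\hat W(\sigma')\big]\le\exp\Big(\frac{\theta_N}{2N}\sum_a(\sigma^a\cdot\sigma')^2+\eta N\Big). \tag{8}
$$

Call $\sigma$ regular if $W(\sigma)\le e^{\eta N}\hat W(\sigma)$. Choose $A$ large in terms of $\eta$, so that $\log(f/\hat f)(Y_a)$ has small mean. Bernstein's inequality then shows that each $\sigma^a$ is regular except with exponentially small probability. Averaging (8) over $\sigma'$ with (5), and using Markov's inequality, we obtain

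$$
\mathbb Q_{\vec\sigma}\big(\text{some }\sigma^a\text{ is not regular, or }\hat Z>e^{2\eta N}\big)\le e^{-c(\eta)N}. \tag{9}
$$

We apply these estimates twice. First take $n=1$, and consider

$$D=\mathbb E_{\sigma,\sigma'}\big[W(\sigma)W(\sigma')\mathbf 1_{|R|>\varepsilon_0}\big],\qquad R=\sigma\cdot\sigma'/N.$$

By (8) and (5), the pairs for which $\mathcal E_\sigma$ holds and $\sigma'$ is regular contribute at most $Ce^{(2\eta-c_0)N}$ in expectation, where $c_0>0$ does not depend on $\eta$. The other pairs contribute at most $2ZZ_{\rm bad}$. Here $Z_{\rm bad}$ is the part of $Z$ coming from configurations $\sigma$ that are not regular or for which $\mathcal E_\sigma$ fails. We have $\mathbb EZ\le1$ and $\mathbb EZ_{\rm bad}\le e^{-cN}$. With $\eta=c_0/4$, Markov's inequality gives a constant $c_1>0$ such that the event

$$\mathcal G=\{D\le e^{-c_1N},\ Z\le e^{c_1N/4},\ \|\xi\|_F^2\le N^3\}$$

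satisfies $\mathbb P(\mathcal G^c)\le3e^{-c_1N/4}$. On $\mathcal G$, the tuples with $R_*>\varepsilon_0$ have total weight at most $6DZ^{n-2}\le6e^{-c_1N/2}$.

Next apply (9) with $\eta=c_1/100$. If $\hat Z\le e^{2\eta N}$, the tuples of regular configurations have total weight at most $e^{3n\eta N}$. Therefore

$$
\mathbb E\Big[\mathbf 1_{\mathcal G^c}\,\mathbb E_{\vec\sigma}\mathbf 1_{S_n}\prod_aW(\sigma^a)\Big]\le Ce^{-c(\eta)N}+e^{12\eta N}\mathbb P(\mathcal G^c)\le e^{-cN}. \tag{10}
$$

It follows that for any observable with $|\Phi(\vec\sigma,\xi)|\le CN^C(1+\|\xi\|_F^2)$,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}Z^n\langle\Phi\rangle\big]=\mathbb E_{\vec\sigma}\big[\mathbf 1_{S_n}\kappa^P\,\mathbb E_{\mathbb Q_{\vec\sigma}}\Phi\big]+\text{negligible}. \tag{11}
$$

Indeed, the definition of $\mathcal G$ removes the tuples with $R_*>\varepsilon_0$. For the others, the density of one pattern under $\mathbb Q_{\vec\sigma}$ is bounded in $L^{1+c}$, so $\mathbb E_{\mathbb Q}\Phi^2$ is polynomially bounded. Step 1 then removes the tuples outside $S_n$. Finally, (10) and Cauchy–Schwarz remove the indicator of $\mathcal G$.

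*Step 3: $1/Z$ is tight.* We use a convexity argument of Talagrand [15]. The function $\log Z$ is convex in $\xi$, and

$$|\nabla\log Z|^2=\Big\langle R_{12}\sum_\mu\frac{f'}f(Y_1^\mu)\frac{f'}f(Y_2^\mu)\Big\rangle,\qquad Y_a^\mu=\frac{\xi^\mu\cdot\sigma^a}{\sqrt N}.$$

On $S_2$, each term of the sum has $\mathbb Q$-mean $\kappa^{-1}\mathbb E[\tau_1\tau_2e^T]=O(|R_{12}|+1/N)$. Thus (6), (7) and (11) give

$$\mathbb E[\mathbf 1_{\mathcal G}Z]\ge c,\qquad \mathbb E\big[\mathbf 1_{\mathcal G}Z^2(1+|\nabla\log Z|^2)\big]\le C.$$

By the Paley–Zygmund and Markov inequalities, there is a set of probability at least $c$ on which $\log Z\ge-C$ and $|\nabla\log Z|\le C$. Let $\psi\le\log Z$ be the supremum of the tangent planes at points of this set. It is convex and $C$-Lipschitz, and it equals $\log Z$ on the set.

The Poincaré inequality holds for Gaussian variables, holds for convex functions of a sign, and tensorizes. Hence $\operatorname{Var}\psi\le C$. Since $\psi\ge-C$ with probability at least $c$, Chebyshev's inequality shows that $1/Z$ is tight.

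*Step 4: moments.* Let $m_k=\mathbb E(\sqrt\chi g)^k$, and use (11) with $n=4$ and $\Phi=(z_{12}^k-m_k)(z_{34}^k-m_k)$. Under $\mathbb E_{\vec\sigma}$ the $z_{ab}$ converge to independent standard Gaussians. The weight $e^{\theta|z|^2/2}$ keeps them independent and changes their variance to $\chi$. By (6) and the domination (7),

$$\mathbb E\big[\mathbf 1_{\mathcal G}Z^4(\langle z_{12}^k\rangle-m_k)^2\big]\to0 .$$

Together with Step 3, this proves the first claim.

For the second, note that $0\le\operatorname{tr}\Sigma^3=N^{3/2}\langle z_{12}z_{13}z_{23}\rangle$. Under $\mathbb E_{\vec\sigma}$, the triple $z$ is an invertible affine image of a multinomial vector with four equiprobable cells. It lies on a translate of $N^{-1/2}$ times a fixed lattice. On $S_3$, Stirling's formula gives it the mass function

$$cN^{-3/2}e^{-|z|^2/2}\Big(1+O\big((1+|z|^3)/\sqrt N\big)\Big).$$

Take $\Phi=z_{12}z_{13}z_{23}$ in (11). By (6), the right side is, up to $O(N^{-1/2})$, a bounded multiple of a Riemann sum of the odd function $z_{12}z_{13}z_{23}e^{-(1-\theta_N)|z|^2/2}$. That sum is $O(N^{-1/2})$. Thus $\mathbb E[\mathbf 1_{\mathcal G}Z^3\operatorname{tr}\Sigma^3]=O(N)$, and Step 3 completes the proof. ∎

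We turn to the teacher–student problem. Only the conclusions of Proposition 4 matter here, so we allow any deterministic sequence of background measures $G$ on $\{\pm1\}^N$ that are invariant under $\sigma\mapsto-\sigma$ and satisfy

$$
\langle z_{12}^k\rangle\to\mathbb E(\sqrt\chi\,g)^k\ \text{ for all }k,\qquad \operatorname{tr}\Sigma^3=O(N). \tag{12}
$$

The teacher draws $K$ independent patterns $X=(x^1,\dots,x^K)$ from $\pi=P_{\Omega_\xi}^{\otimes N}$. It then supplies $M$ samples of $G_X=\ell_XG$, where

$$\ell_X(\sigma)=\frac1{\zeta(X)}\prod_{k\le K}f(x^k\cdot\sigma/\sqrt N)$$

and $\zeta(X)$ is the normalization. The student knows $G$.

**Theorem 5.** *Assume (12), $\beta\Omega_h<1$ and $M/N\to\gamma<\infty$.*

*(a) If $K=1$ and $\gamma\lambda^2\chi\le1$, the conclusion of Theorem 1(a) holds for $x^1$.*

*(b) If $K$ is fixed and $\gamma\lambda^2\chi>1$, the conclusion of Theorem 1(b) holds for $x^1$.*

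The main obstacle is that the planted patterns, posterior samples and posterior means are correlated through $G$ in an unknown way. The usual central limit theorem for independent random projections [16] does not apply to them. The next lemma needs only their marginal laws.

**Lemma 6.** *Assume (12) and fix $d$. Let $v^1,\dots,v^d\in\mathbb R^N$ be arbitrarily coupled random vectors, each satisfying $\mathbb Ee^{t\cdot v^j}\le e^{C|t|^2}$ for all $t$. The distance between the $G$-law of $(v^j\cdot\sigma/\sqrt N)_{j\le d}$ and the centred Gaussian law with covariance $(v^{i\top}\Sigma v^j/N)_{i,j}$ tends to zero in probability.*

*Proof.* From (12) and $\Sigma_{ii}=1$,

$$
\operatorname{tr}\Sigma=N,\qquad\operatorname{tr}\Sigma^2=(\chi+o(1))N,\qquad\operatorname{tr}\Sigma^4\le(\operatorname{tr}\Sigma^3)^{4/3}=o(N^2). \tag{13}
$$

Let $w\sim\mathcal N(0,\Sigma)$ and $U_k=\langle\sigma^{\otimes k}\rangle-\mathbb Ew^{\otimes k}$. This tensor vanishes for odd $k$. For even $k$,

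$$\|U_k\|_F^2=\langle(\sigma^1\cdot\sigma^2)^k\rangle-2(k-1)!!\,\langle(\sigma^\top\Sigma\sigma)^{k/2}\rangle+(k-1)!!\,\mathbb E(w^\top\Sigma w)^{k/2}.$$

Jensen's inequality gives $\langle(\sigma^\top\Sigma\sigma)^{k/2}\rangle\ge(\operatorname{tr}\Sigma^2)^{k/2}$. By (13), $w^\top\Sigma w/N$ tends to $\chi$ in probability and is bounded in every $L^p$. With (12), we conclude that $\|U_k\|_F^2=o(N^{k/2})$.

Let $v$ be a fixed linear combination of the $v^j$. It is sub-Gaussian by Hölder's inequality. For an independent copy $\tilde v$, we therefore have $\mathbb E|v\cdot\tilde v|^k\le C\,\mathbb E|v|^k\le CN^{k/2}$. If $s(v)$ is the sign of $U_k\cdot v^{\otimes k}$, then

$$\mathbb E|U_k\cdot v^{\otimes k}|=U_k\cdot\mathbb E[s(v)v^{\otimes k}]\le\|U_k\|_F\big(\mathbb E|v\cdot\tilde v|^k\big)^{1/2}=o(N^{k/2}).$$

By polarization, every mixed moment of the projections differs from its Gaussian value by a quantity tending to zero in probability. The covariance matrices are tight, so the method of moments gives the claim. ∎

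We record three consequences for fixed $K$. The variance formula for quadratic forms and (13) give, in $L^2$,

$$
x^{k\top}\Sigma x^l/N\to\mathbf 1_{k=l},\qquad|\Sigma x^k|^2/N\to\chi. \tag{14}
$$

Since $\zeta\ge f(0)^K$, the bounds (4) and (5) give, for some $p>1$,

$$
\mathbb E\Big\langle\prod_kf(x^k\cdot\sigma/\sqrt N)^p\Big\rangle+\mathbb E\langle\ell_X^p\rangle+\mathbb E\big\langle\ell_X\,e^{c(x^1\cdot\sigma)^2/N}\big\rangle\le C. \tag{15}
$$

Finally, Lemma 6, (14) and (15) show that $\zeta(X)\to1$ in probability.

*Proof of Theorem 5(a).* Write $x=x^1$, and let $\mathcal D=(\sigma^1,\dots,\sigma^M)$ be the data. It suffices to treat lists that are deterministic functions of $\mathcal D$. Let $j$ be the index of the element of $\mathcal V$ best aligned with $x$. Draw $x'$ independently from the conditional law of $x$ given $(\mathcal D,j)$. Then $(x',\mathcal D)$ has the same law as $(x,\mathcal D)$. With $S=\mathbb E[xx^\top\mid\mathcal D,j]$,

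$$\mathbb E\max_{v\in\mathcal V}(v\cdot x)^2\le\mathbb E\|S\|_F\le\big(\mathbb E(x\cdot x')^2\big)^{1/2}.$$

Since $x\cdot x'/N$ is bounded in $L^4$, it is enough to show that it tends to zero in probability.

Fix $\varepsilon,\eta>0$, and let $\mathcal L=\int\prod_b\ell_y(\sigma^b)\,\pi(dy)$. The conditional law of $x'$ has density at most

$$\frac{\prod_b\ell_y(\sigma^b)}{\mathcal L\;\mathbb P(j\mid\mathcal D)}$$

with respect to $\pi(dy)$. Let $r(x,y)$ be $x^\top\Sigma y/N$ projected onto $[-1,1]$. Choose $A$ and $B$ large, and then take $\delta$ from Lemma 3 with $n=1$. The following four statements hold together with probability at least $1-\eta-o(1)$.

1. We have $\mathcal L\,\mathbb P(j\mid\mathcal D)\ge e^{-2\eta N}$. Indeed, $\mathcal L$ is the density of $\mathcal D$ relative to $G^{\otimes M}$, so $\mathbb P(\mathcal L<e^{-\eta N})\le e^{-\eta N}$. Also, $j$ takes only $e^{o(N)}$ values.

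2. We have $\prod_b\ell_{x'}(\sigma^b)\le e^{\eta N}\prod_b\hat f(x'\cdot\sigma^b/\sqrt N)$. To see this, replace $x'$ by $x$, and use $\zeta\to1$, (15) and Markov's inequality for $\sum_b\log(f/\hat f)$.

3. We have $|x|^2\le2N$, $|\Sigma x|^2\le(\chi+o(1))N$ and $\langle\ell_x e^{(x\cdot\sigma)^2/(BN)}\rangle\le B$. This follows from (14) and (15).

4. For $y=x'$, the $G_x$-law of $(x\cdot\sigma,y\cdot\sigma)/\sqrt N$ is within $\delta$ of $\nu_{r(x,y)}$. This is Lemma 6 for the pair $(x,x')$, together with (14). The bound (15) justifies reweighting by $\ell_x$.

Statement 4 restricts only the pair $(x,y)$, and not the data. For each $x$ satisfying statement 3, we can therefore apply Lemma 3 to the samples, which are i.i.d. with law $G_x$, and integrate over the admissible $y$. This gives

$$
\mathbb P(|x\cdot x'|\ge\varepsilon N)\le\eta+o(1)+e^{4\eta N}\sup_x\int_{|x\cdot y|\ge\varepsilon N}e^{MJ(r(x,y))}\,\pi(dy), \tag{16}
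$$

where the supremum is over $x$ satisfying statement 3.

For such $x$, the sub-Gaussian bound on $\pi$ gives

$$\pi\big(|r(x,y)|\ge t,\ |x\cdot y|\ge\varepsilon N\big)\le2\exp\Big(-N\max\Big\{\frac{t^2}{2\chi+o(1)},\frac{\varepsilon^2}4\Big\}\Big).$$

Cut the range of $|r|$ into short intervals. The integral in (16) is then at most $e^{-N(c_\varepsilon-o(1))}$, where

$$c_\varepsilon=\min_{0\le t\le1}\Big[\max\Big\{\frac{t^2}{2\chi},\frac{\varepsilon^2}4\Big\}-\gamma J(t)\Big].$$

The bracket is positive at $t=0$. It is positive for $t>0$ by Lemma 2, because $\gamma\lambda^2\chi\le1$. Thus $c_\varepsilon>0$. Take $\eta<c_\varepsilon/4$, let $N\to\infty$, and then let $\eta\to0$. ∎

For the positive result we follow the student's prediction of the next example. Given any observations $\mathcal F$ about $X$, define

$$\bar\ell=\mathbb E[\ell_X\mid\mathcal F],\qquad\Delta(\mathcal F)=\mathbb E\langle\bar\ell\log\bar\ell\rangle .$$

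This is the mean relative entropy of the prediction with respect to $G$. By Jensen's inequality and (15), it increases with $\mathcal F$ and is bounded. Also put

$$\bar x=\mathbb E[x^1\mid\mathcal F],\qquad Q=\bar x^\top\Sigma\bar x/N,\qquad\phi(q)=\tfrac12\big(\lambda q-\log(1+\lambda q)\big).$$

**Lemma 7.** *Assume (12) and fix $K$.*

*(i) Uniformly in $\mathcal F$, we have $\Delta(\mathcal F)\ge\phi(\mathbb EQ)-o(1)$.*

*(ii) Let $X'$ be an independent draw from the law of $X$ given $\mathcal F$. If $\mathbb E(x^k\cdot x'^k/N)^2\to0$ for every $k$, then $\Delta(\mathcal F)\to0$.*

*Proof.* (i) Take any sequence of observations, and put $b_k=\bar x^\top\Sigma x^k/N$. By Jensen's inequality and (14), the vector $(Q,b_1,\dots,b_K)$ is bounded in $L^2$. Pass to a subsequence along which it converges in law. The identity $\mathbb E[b_1\mid Q]=Q$ persists in the limit.

The vector $\bar x$ is sub-Gaussian by Jensen's inequality, so Lemma 6 applies to $(x^1,\dots,x^K,\bar x)$. Let $V=\bar x\cdot\sigma/\sqrt N$ for a fresh configuration $\sigma$.

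- If $\sigma\sim G$, then $(Q,V)$ converges in law to $(Q,\sqrt Q\,g)$.
- If $\sigma\sim G_X$, then it converges to $(Q,\sqrt Q\,g+\sum_k\tau_kb_k)$, where $g$ and the $\tau_k$ are independent of each other and of $(Q,b_1,\dots,b_K)$.

The second statement uses (14), (15) and the fact that the weight $e^{\tau\cdot Y-|\tau|^2/2}$ on the limiting fields $Y_k$ shifts $V$ by $\sum_k\tau_kb_k$.

By data processing and lower semicontinuity, $\liminf\Delta$ is at least the relative entropy of the second limit with respect to the first. Given $Q>0$, the second moment of $V$ in the second limit is at least

$$Q+\lambda\,\mathbb E[b_1^2\mid Q]\ge Q(1+\lambda Q).$$

A law with second moment $Q(1+y)$ has relative entropy at least $\frac12(y-\log(1+y))$ with respect to $\mathcal N(0,Q)$, and this bound increases with $y\ge0$. Hence $\liminf\Delta\ge\mathbb E\phi(Q)\ge\phi(\mathbb EQ)$, by convexity of $\phi$.

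(ii) Split $\Sigma=\Sigma_\le+\Sigma_>$ by cutting its spectrum at $t$, and let $S_k=\mathbb E[x^kx^{k\top}\mid\mathcal F]$. Then

$$\mathbb E(x^{k\top}\Sigma_\le x'^l)^2\le t^2\,\mathbb E\big[\|S_k\|_F\|S_l\|_F\big]=o(N^2),\qquad\mathbb E|x^{k\top}\Sigma_>x'^l|\le\operatorname{tr}\Sigma_>\le\frac{CN}{t^2}.$$

Since $t$ is arbitrary, $x^{k\top}\Sigma x'^l/N\to0$ in probability. By Lemma 6, the $2K$ fields of $X$ and $X'$ are asymptotically independent standard Gaussians under $G$.

Put $\hat\ell_X=\prod_k\hat f(x^k\cdot\sigma/\sqrt N)$ and $a=(\mathbb E\hat f(g))^K$. Then

$$\mathbb E\big\langle(\mathbb E[\hat\ell_X\mid\mathcal F]-a)^2\big\rangle=\mathbb E\big\langle(\hat\ell_X-a)(\hat\ell_{X'}-a)\big\rangle\to0 .$$

Letting $A\to\infty$, and using (15) and $\zeta\to1$, we find that $\bar\ell\to1$ in $L^1$. Since $\bar\ell$ is bounded in $L^p$, it follows that $\Delta\to0$. ∎

*Proof of Theorem 5(b).* We exchange examples for a Gaussian channel, by an interpolation of Guerra's type [17]. Let $\mathcal F_{t,s}$ consist of a Poisson$(tN)$ number of examples and of the vector $\sqrt s\,\Sigma^{1/2}x^1+w$, where $w\sim\mathcal N(0,I)$ is independent noise. Let $NF(t,s)$ be the relative entropy of these observations with respect to the law in which the examples come from $G$ and the vector is pure noise.

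The chain rule and differentiation of the Poisson weights give

$$\partial_tF=\Delta(\mathcal F_{t,s}).$$

For the other derivative we use the I-MMSE identity [18]. It states that the $s$-derivative of the mutual information between a square-integrable vector $a$ and $\sqrt s\,a+w$ is half the minimum mean square error. We apply it to $a=\Sigma^{1/2}x^1$, conditionally on the examples, for which the error is $N(1-\mathbb EQ)$. Now $NF$ equals $sN/2$, plus a term independent of $s$, minus the mutual information between $X$ and the observations. Hence

$$\partial_sF=\tfrac12\,\mathbb EQ.$$

Gaussian inputs maximize mutual information at a given covariance, so

$$F(0,s)\ge\frac1{2N}\operatorname{tr}\big(s\Sigma-\log(I+s\Sigma)\big)\ge\frac{\chi s^2}4-Cs^3-o(1).$$

The last step uses $y-\log(1+y)\ge y^2/2-y^3/3$ and (12).

Choose $\gamma'<\gamma$ with $\gamma'\lambda^2\chi>1$. Integrate along the segment from $(0,s)$ to $(\gamma',0)$, using Lemma 7(i):

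$$F(\gamma',0)\ge F(0,s)+\inf_{q\ge0}\big[\gamma'\phi(q)-sq/2\big]-o(1).$$

For $y=s/(\gamma'\lambda)<1$, the infimum equals $\frac{\gamma'}2\big(y+\log(1-y)\big)$. Thus

$$F(\gamma',0)\ge\frac{s^2}4\Big(\chi-\frac1{\gamma'\lambda^2}\Big)-Cs^3-o(1),$$

which is bounded away from zero for a small fixed $s$.

A Poisson$(\gamma'N)$ variable exceeds $M$ with vanishing probability. Since $\Delta$ is monotone and bounded,

$$F(\gamma',0)=\int_0^{\gamma'}\Delta(\mathcal F_{t,0})\,dt\le\gamma'\Delta(\mathcal D)+o(1),$$

where $\mathcal D$ denotes the $M$ examples. Hence $\liminf\Delta(\mathcal D)>0$. The quantities $\mathbb E(x^k\cdot x'^k/N)^2$ are equal by symmetry, and Lemma 7(ii) prevents them from vanishing along any subsequence. ∎

*Proof of Theorem 1.* For (a), give the student every pattern except $\xi^1$, which reduces the problem to $K=1$. In both parts, let $G$ be the GHM built from the known patterns. The teacher's distribution is then exactly $G_X$, with $X=(\xi^1,\dots,\xi^K)$ independent of $G$.

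Fix $\eta>0$. Proposition 4 and a diagonal argument give sets of known patterns, of probability at least $1-\eta$ for large $N$, such that every sequence chosen from them satisfies (12) with $\chi=(1-\alpha\lambda^2)^{-1}$. Theorem 5 applies to each such sequence, and hence uniformly over these sets. Moreover,

$$\gamma\lambda^2\chi\le1\iff\alpha+\gamma\le\lambda^{-2}.$$

In (a), the exceptional known patterns contribute at most $\eta$, which is arbitrary. In (b), take $\eta=1/2$. ∎

The identity $\gamma_c=\alpha_{SG}$ of [1] is thus the zero-load case of the sum rule (3). The same proof allows the known units to have their own weak-pattern parameters $(\beta_0,\Omega_0)$, with $\lambda_0$ given by (2). If $\alpha\lambda_0^2<1$, the transition is then at

$$\gamma\lambda^2+\alpha\lambda_0^2=1.$$

Any positive load of suitably tuned known units therefore lowers the threshold by as large a factor as one wishes.

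Three questions remain open. Our positive result uses the posterior, and we have not shown that a polynomial-time algorithm reaches (3). When the number of unknown patterns grows with $N$, we prove only the lower bound and do not claim that it is attained. Finally, (3) suggests that the threshold stays at zero inside the spin glass phase, where the Gaussian overlap hypothesis (12) is no longer expected to hold.
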